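\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\con}{con}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A nearly optimal convergence rate for arbitrary switching between convex steepest descents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goebel and Sanfelice proved that switching between the steepest descents of finitely many constrained convex functions leads to a common minimizer, if one exists and each function is used for an infinite time. A rate is obtained here, with no further assumption on the functions or on the switching. If the signal sweeps through all modes $N$ times by time $T$, then the optimality residual, averaged over the sweeps, is $O((\log T)^c/N)$, where $c$ depends only on the dimension. Up to the logarithm, this is the rate of steepest descent without switching. A logarithmic factor is unavoidable in general, and it disappears for symmetric functions, such as those defining undirected consensus protocols. The rates follow from bounds on the quadratic variation of solutions. The method also covers countably many modes and products of projections onto convex sets.
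\end{abstract}

\section{Introduction}

This note gives a quantitative version of the convergence theorem of Goebel and Sanfelice \cite[Theorem 2.4]{GS}. That theorem concerns a system that switches between the steepest descents of $p$ convex functions on $\R^n$, each restricted to a convex set, and it contains many results on consensus over undirected graphs. Its strength is that the switching is almost unrestricted. The signal must complete infinitely many \emph{sweeps}, which are intervals in which every mode is active for some fixed time, but the sweeps may be arbitrarily long. The proof uses compactness and gives no rate. The same is true of the discrete-time counterparts \cite{EKN}, \cite{DKLR}.

To obtain a rate, one has to bound the distance that a solution can travel during one sweep in terms of the decrease of a Lyapunov function. For nonlinear problems this is usually done with the Cauchy--Schwarz inequality, which costs a factor equal to the length of the sweep. This is adequate for sweeps of bounded length, as in the rate analysis of \cite{BLT}, or of slowly growing length, as in the quasi-cyclic order of \cite{TB}. For smooth functions and $N$ sweeps completed by time $T$, it leads to a residual of order $T/N^2$, which says nothing unless $N$ is much larger than $\sqrt T$. The bound proved below is of order $(\log T)^c/N$ and needs no smoothness.

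Estimates that do not depend on the lengths of the sweeps are known for linear and polyhedral problems. The closest earlier work is that of Kirchheim, Kopeck\'a, and M\"uller \cite{KKM1}, \cite{KKM2}. For projections in any order onto $p$ subspaces of $\R^n$, they proved that $\|x_j-x_k\|^2\le C(n,p)(\|x_j\|^2-\|x_k\|^2)$ for $j\le k$. The constant must depend on $n$ \cite{KM}. G\"unt\"urk and Thao \cite{GT} showed that such orbits have finite length, with a bound that depends on the subspaces. Bauschke and Tung \cite{BT} extended this to polyhedral cones and showed that it fails for general convex sets. For steepest descent of a single even convex function, the inequality just quoted holds with constant $1$, by the argument of Bruck \cite{Bruck}. Here it is extended to switching between arbitrary even convex functions, and a version with a logarithmic loss is proved for all convex functions. No estimates of this kind appear to be available for general convex data.

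\section{Main result}

The setting is that of \cite{GS}. The system is
\begin{equation}\label{ss}
\dot x\in-\partial f_q(x)-N_{C_q}(x),\qquad q\in Q=\{1,\dots,p\},
\end{equation}
where $\partial$ and $N$ denote the subdifferential and the normal cone of convex analysis.

\begin{assumption}\label{data}
Each $f_q:\R^n\to\R$ is convex, and each $C_q\subset\R^n$ is nonempty, closed, and convex.
\end{assumption}

\begin{assumption}\label{common}
The sets $A_q:=\argmin_{x\in C_q}f_q(x)$ have a nonempty intersection $A$.
\end{assumption}

A \emph{switching signal} is a right-continuous function $\sigma:[0,\infty)\to Q$ with finitely many jumps in each bounded interval. A \emph{solution} is a locally absolutely continuous $\phi$ that satisfies \eqref{ss} with $q=\sigma(t)$ for almost all $t$ in its domain. It is \emph{complete} if the domain is $[0,\infty)$. Along a solution, the distance to each point of $A$ is nonincreasing; see Section \ref{background}.

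Fix $a\in A$, $R>0$, and $\tau>0$. Let $B$ be the closed ball with center $a$ and radius $R$, and let $L>0$ bound the norms of the subgradients of all $f_q$ on $B$. A \emph{sweep} is a compact interval in which each mode is active for a total time of at least $\tau$. Intervals are \emph{nonoverlapping} if their interiors are disjoint. The assumption on $\sigma$ in \cite{GS}, that each mode is active for an infinite time, holds exactly when there are infinitely many nonoverlapping sweeps.

Let $W_q(x):=f_q(x)-f_q(a)$ for $x\in C_q$, and $W_q(x):=\infty$ otherwise. Progress is measured by the largest of the Moreau envelopes of these functions,
$$
G(x):=\max_{q\in Q}\ \min_{y\in\R^n}\Big\{W_q(y)+\frac1{2\tau}\|y-x\|^2\Big\}.
$$
This \emph{residual} is continuous and nonnegative, and its zero set is $A$. If there are no constraints and the gradients $\nabla f_q$ are $\beta$-Lipschitz, then $G\le\max_qW_q\le(1+\beta\tau)G$.

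The motion of a curve $\phi$ on a compact interval $I$ is measured as follows. Let $\nu(I,\eps)$ be the largest number of nonoverlapping intervals $[s,t]\subset I$ whose \emph{increment} $\|\phi(t)-\phi(s)\|$ is at least $\eps$, and let
$$
E(I):=\int_0^\infty2\eps\,\nu(I,\eps)\,d\eps .
$$
Then $\sum_i\|\phi(t_i)-\phi(t_{i-1})\|^2\le E(I)$ for every partition of $I$. Thus $E(I)$ dominates the quadratic variation of $\phi$ and, in particular, $(\diam\phi(I))^2$.

The next condition is used only in part (b) of the theorem. It is a relaxed form of evenness, of a type used for a single function in \cite{Okochi}.

\begin{assumption}\label{symmetry}
There is $\kappa\ge1$ such that $W_q\big(a-(x-a)/\kappa\big)\le W_q(x)$ for all $q\in Q$ and $x\in B$.
\end{assumption}

Logarithms are to base $2$.

\begin{theorem}\label{main}
There exist $K,c\ge1$, depending only on $n$, for which the following holds. Let Assumptions \ref{data} and \ref{common} be satisfied, let $\sigma$ be any switching signal, and let $\phi$ be a solution to \eqref{ss} on $[0,T]$, $T>0$, with $\phi(0)\in B$.
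\begin{itemize}
\item[(a)] With $\Theta:=K\big(p\log(2+LT/R)\big)^c$, one has
\begin{equation}\label{variation}
E([0,T])\le\Theta R^2,
\end{equation}
and, for any nonoverlapping sweeps $J_1,\dots,J_N\subset[0,T]$,
\begin{equation}\label{rate}
\frac1N\sum_{j=1}^N\ \max_{t\in J_j}G(\phi(t))\le\frac{\Theta R^2}{\tau N}.
\end{equation}
\item[(b)] Under Assumption \ref{symmetry}, \eqref{variation} and \eqref{rate} hold with $\Theta:=K\kappa p^c$. Moreover, for $0\le s\le t\le T$,
\begin{equation}\label{bruck}
E([s,t])\le K\kappa p^c\left(\|\phi(s)-a\|^2-\|\phi(t)-a\|^2\right).
\end{equation}
\item[(c)] There are numbers $\beta_N\to0$, which depend on the data, $B$, and $\tau$, but not on $\sigma$, $\phi$, or $T$, such that $\dist(\phi(T),A)\le\beta_N$ whenever $[0,T]$ contains $N$ nonoverlapping sweeps.
\end{itemize}
In particular, if each mode is active for an infinite time, then every complete solution from $B$ converges to a point of $A$, and after $N$ sweeps it stays within $2\beta_N$ of its limit.
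\end{theorem}

The last sentence is \cite[Theorem 2.4]{GS}, with the convergence now uniform over switching signals. The main contributions are (a) and (b). They also bound the distance to the limit. Indeed, let $\omega(r):=\max\{\dist(x,A)\,|\,x\in B,\ G(x)\le r\}$, which does not involve the switching. Since $\dist(\phi(t),A)$ is nonincreasing, \eqref{rate} gives, in the situation of the last sentence,
$$
\Big\|\phi(T)-\lim_{t\to\infty}\phi(t)\Big\|\le2\dist(\phi(T),A)\le2\,\omega\Big(\frac{\Theta R^2}{\tau N}\Big).
$$

The constants are large. The proof gives $c=2^{O(n)}$, and $K$ is not estimated. Example \ref{spiral} shows that the exponent of the logarithm is at least $1$ already in the plane. Its best value is not determined here.

\begin{example}
For $k$ agents with states $x_i\in\R^m$, let
$$
f_q(x)=\sum_{i=1}^k g_i(x_i)+\sum_{i,j=1}^k h^q_{ij}(x_i-x_j),
$$
where the local costs $g_i$ are convex and the couplings $h_{ij}^q$ are even and convex. With convex constraints allowed, this covers Examples 2.5--2.9 of \cite{GS}. Suppose that $A\ne\emptyset$ and that $[0,\infty)$ is divided into consecutive sweeps. If the length of the $j$-th sweep is bounded by any power of $j$, then the right side of \eqref{rate} is $O((\log N)^c/N)$. If it is bounded by $\exp(j^\alpha)$ with $0<\alpha<1/c$, the right side is $O(N^{c\alpha-1})$.

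Without local costs and constraints, Assumption \ref{symmetry} holds with $\kappa=1$ at every consensus point $a$. The rate is then $O(1/N)$, with $\Theta$ independent of the graphs, the couplings, and the lengths of the sweeps.
\end{example}

\begin{example}
Let $C_q=\R^n$ and let each $f_q$ be a convex polynomial of degree at most $d$. The polynomial $\chi(s)=W_q(a+s(x-a))$ satisfies $0\le\chi\le\chi(1)$ on $[0,1]$. By equivalence of norms on polynomials of degree at most $d$, one has $\chi(-1)\le\kappa\chi(1)$ for some $\kappa=\kappa(d)\geq1$. Convexity and $\chi(0)=0$ give $\chi(-1/\kappa)\le\chi(1)$. Hence (b) applies, with $\Theta$ depending only on $n$, $p$, and $d$.
\end{example}

\begin{example}
The order $R^2/(\tau N)$ in \eqref{rate} cannot be improved, even without switching. Take $n=p=1$, $T=\tau N$, $L=R/(2T)$, $f_1(x)=L|x|$, and $\phi(0)=R$. On $[0,T]$ one has $\phi\ge R/2$, and so $G(\phi)\ge f_1(\phi)-\tau L^2/2\ge R^2/(8\tau N)$.

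The squares in the variation bound cannot be replaced by smaller powers either; see \cite{BT} for related examples. Let $f_1,f_2$ be the distances to two lines through $0$ that form a small angle $\vartheta$. Start from a unit vector on one line, and switch whenever the other line is reached. Each of the first $\lfloor\vartheta^{-2}\rfloor$ legs has length of order $\vartheta$. Thus $T$ is of order $1/\vartheta$, and for $0<\alpha<2$ the sum of the $\alpha$-th powers of the lengths is of order $T^{2-\alpha}$.
\end{example}

\begin{example}\label{spiral}
A logarithm is needed in (a). Let $n=2$, $p=3$, $C_q=\R^2$, and $\tau=1$. For an integer $m\ge12$, and with $u(\vartheta)=(\cos\vartheta,\sin\vartheta)$, let
$$
H(x)=\max_{\vartheta\in[0,\pi]}\ \frac1m e^{m(\vartheta-\pi)}\big(u(\vartheta)+mu'(\vartheta)\big)\cdot x .
$$
This function is convex and $2$-Lipschitz. It is nonnegative, because the linear functions for $\vartheta=0$ and $\vartheta=\pi$ have opposite signs. For $x=ru(\psi)$, $r>0$, the derivative in $\vartheta$ of the maximized expression is a positive multiple of $\sin(\psi-\vartheta)$. Hence $H(x)=\frac rm e^{m(\psi-\pi)}$ for $\psi\in[0,\pi]$.

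Let $D$ be the sector $\pi/6\le\psi\le5\pi/6$, let $f_1=H+\dist(\cdot,D)$, and let $f_2,f_3$ be the clockwise rotations of $f_1$ by $2\pi/3$ and $4\pi/3$. Then $A=\{0\}$, and one can take $L=3$ and $R=1$. Start at $u(5\pi/6)$, and in each of the three sectors use the corresponding mode. In the interior of $D$,
$$
\dot r=-\frac1m e^{m(\psi-\pi)},\qquad\dot\psi=-\frac1r e^{m(\psi-\pi)}.
$$
The solution turns clockwise, and crossing a sector multiplies $r$ by $e^{-2\pi/(3m)}$. Let $T$ be the time needed for $m$ full turns. On $[0,T]$ one has $e^{-2\pi}\le r\le1$, so each crossing takes a time between $1$ and $\frac{2\pi}3e^{5\pi m/6}$. Therefore $[0,T]$ contains $m$ nonoverlapping sweeps, and $\log(2+LT/R)\le5m$.

On the other hand, $E([0,T])\ge3me^{-4\pi}$. Also, each $x$ is at distance at least $\|x\|/2$ from the sector that contains $-x$, so $G(\phi(t))\ge e^{-4\pi}/8$ on all of $[0,T]$. Letting $m\to\infty$ shows that neither \eqref{variation} nor \eqref{rate} holds with $\Theta=o(\log(2+LT/R))$. It also shows that $\beta_N$ in (c) cannot depend on $n,p,L,R,\tau$ alone.
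\end{example}

\section{Proof of the main result}

\subsection{Auxiliary variation estimate}

In this subsection, $I_0$ is a compact interval and $\phi:I_0\to\R^n$ is any absolutely continuous curve. Note that $E(I_0)<\infty$, since $\eps\nu(I_0,\eps)$ is at most the length of $\phi$ and vanishes for large $\eps$. Also, $\sum_JE(J)\le E(I)$ for nonoverlapping intervals $J\subset I$.

Let $F(t)\subset\R^n$, $t\in I_0$, be uniformly bounded compact convex sets that contain $0$. Put $h:=18^n$. A \emph{list} is an element $\bt=(t_0,\dots,t_h)$ of $I_0^{h+1}$. For a list $\bt$, let
$$
\Gamma(\bt):=\big\{\bv=(v_0,\dots,v_h)\ \big|\ v_k\in F(t_k),\ \|v_k-v_l\|\le\|\phi(t_k)-\phi(t_l)\|\ \ \forall k,l\big\}.
$$

\begin{theorem}\label{aux}
Suppose that an integrable function $w$ and a positive integer $Z$ have the following properties.
\begin{itemize}
\item[(i)] For almost all $t$, one has $v\cdot\dot\phi(t)\le w(t)$ for all $v\in F(t)$.
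\item[(ii)] Let $\delta>0$, and let $\bt^1,\dots,\bt^Z$ be any lists such that $t^1_0<\dots<t^Z_0$ and the points $\phi(t_0^i)$ are at mutual distances at least $\delta$. Then there exist $i<j$ and $\bv\in\Gamma(\bt^j)$ such that $\|v_0\|\ge\delta/Z$ and the angle between $v_0$ and $\phi(t_0^j)-\phi(t_0^i)$ is at most $\pi/12$.
\end{itemize}
Then $E(I_0)\le K_0Z^{8\cdot9^n}\int_{I_0}w$, where $K_0$ depends only on $n$.
\end{theorem}

The proof tests the motion against Lipschitz vector fields. This idea comes from \cite{KKM1}, \cite{KKM2}, where the fields are gradients tangent to given subspaces. Here they need not be gradients, and the resulting error is controlled by the point-removal argument of Young \cite{Young}. The fields are supplied by the following theorem of Fefferman and Shvartsman \cite[Theorem 1.2]{FS}.

\medskip
\noindent\textbf{Finiteness principle.} \emph{There is $\gamma=\gamma(n)\ge1$ with this property. Let a nonempty compact convex subset of $\R^n$ be assigned to each point of a pseudometric space. If the restriction of this mapping to every set of at most $2^n$ points has a $1$-Lipschitz selection, then the whole mapping has a $\gamma$-Lipschitz selection.}
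\medskip

The induction in Step 3 below, which passes to a smaller scale whenever a new direction becomes available, is in the spirit of the induction on labels in \cite{FS}.

\begin{proof}
Equip $I_0$ with the pseudometric $\|\phi(s)-\phi(t)\|$, and call a $1$-Lipschitz selection $\xi$ of $F$ a \emph{test field}. The zero function is a test field, and every test field is continuous in $t$. Write $\ell(I):=\int_Iw$. By (i), $w\ge0$ almost everywhere.

Let $U$ be a $\frac14$-net of the unit sphere with at most $9^n$ elements. Every nonzero vector forms an angle of at most $\pi/12$ with some $u\in U$. Let $\mathcal C_u$ be the open convex cone of nonzero vectors whose angle with $u$ is less than $\pi/6$, and let $\psi_u(v):=\dist(v,\R^n\setminus\mathcal C_u)$. The function $\psi_u$ is $1$-Lipschitz and positively homogeneous, and $\psi_u(v)\le\|v\|$. The sets $\{\psi_u\ge\rho\}$, $\rho>0$, are closed and convex. If the angle between $v$ and $u$ is at most $\pi/12$, then $\psi_u(v)\ge\|v\|\sin(\pi/12)\ge\|v\|/4$. Define
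$$
r_u(t):=\sup\{\psi_u(\xi(t))\ |\ \xi\text{ is a test field}\}.
$$
Then $0\le r_u<\infty$ and $|r_u(s)-r_u(t)|\le\|\phi(s)-\phi(t)\|$. Put $\Lambda:=4\gamma Z^2$.

\smallskip
\emph{Step 1. For every test field $\xi$ and all $s<t$,}
\begin{equation}\label{young}
\xi(t)\cdot(\phi(t)-\phi(s))\le\ell([s,t])+2E([s,t]).
\end{equation}

For $l\ge1$, let $\eps_l:=\sup\{\eps>0\,|\,\nu([s,t],\eps)\ge l\}$, with $\sup\emptyset=0$. Then $\sum_l\eps_l^2=E([s,t])$. Consider the sum $\sum_i\xi(s_i)\cdot(\phi(s_i)-\phi(s_{i-1}))$ for a partition of $[s,t]$ into $m\ge2$ intervals. Deleting an interior point of the partition changes the sum by at most the product of the two adjacent increments of $\phi$. Among $\lfloor m/2\rfloor$ disjoint pairs of adjacent intervals, there is one in which both increments are at most $\eps_{\lfloor m/2\rfloor}$. So some point can be deleted at a cost of at most $\eps^2_{\lfloor m/2\rfloor}$. Repeating this until one interval is left shows that the sum differs from $\xi(t)\cdot(\phi(t)-\phi(s))$ by at most $2\sum_l\eps_l^2$. As the mesh tends to $0$, the sum tends to $\int_s^t\xi\cdot\dot\phi$, which is at most $\ell([s,t])$ by (i).

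\smallskip
\emph{Step 2. Every interval $J$ with increment at least $\eps>0$ contains times $s<t$ such that, for some $u\in U$,}
\begin{equation}\label{chord}
\|\phi(t)-\phi(s)\|\ge\frac\eps\Lambda,\qquad
\angle\big(\phi(t)-\phi(s),u\big)\le\frac\pi6,\qquad
r_u(t)\ge\frac\eps\Lambda .
\end{equation}

Let $\delta:=\eps/Z$ and $\rho:=\eps/\Lambda$. For $i=1,\dots,Z$, let $t^i$ be the first time in $J$ at which $\phi$ is at distance $i\delta$ from $\phi(\min J)$. These times increase, and their images are at mutual distances at least $\delta$.

Suppose that $r_u(t^i)<\rho$. Let $F_{i,u}$ be the mapping obtained from $F$ by replacing the value $F(t^i)$ with $F(t^i)\cap\{\psi_u\ge\gamma\rho\}$. It has no $\gamma$-Lipschitz selection $\xi$, because $\xi/\gamma$ would be a test field showing that $r_u(t^i)\ge\rho$. By the finiteness principle, there is a set $X_{i,u}$ of at most $2^n$ times on which $F_{i,u}$ has no $1$-Lipschitz selection. (If the modified value is empty, take $X_{i,u}=\{t^i\}$.)

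Let $\bt^i$ be a list with $t_0^i=t^i$ that contains the sets $X_{i,u}$ for all $u$ with $r_u(t^i)<\rho$. Such a list exists because $h=9^n2^n$. Take $i<j$ and $\bv\in\Gamma(\bt^j)$ from (ii), and take $u\in U$ at an angle of at most $\pi/12$ from $v_0$. Then $\psi_u(v_0)\ge\delta/(4Z)=\gamma\rho$. If $r_u(t^j)$ were less than $\rho$, the assignment $t^j_k\mapsto v_k$ would give a $1$-Lipschitz selection of $F_{j,u}$ on $X_{j,u}$. Hence $r_u(t^j)\ge\rho$, and \eqref{chord} holds with $s=t^i$ and $t=t^j$.

\smallskip
\emph{Step 3. Induction on the set of available directions.}
Put $\theta:=1/(16\Lambda)$. For $V\subset U$, call a compact interval $I\subset I_0$ \emph{$V$-small} if
$$
\diam\phi(I)\le\theta\,r_u(t)\qquad\text{for all }t\in I,\ u\in V.
$$
Subintervals of a $V$-small interval are $V$-small. It will be shown, by induction on the number $k$ of elements of $U\setminus V$, that every $V$-small $I$ satisfies
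\begin{equation}\label{claim}
E(I)\le b_k\ell(I),\qquad\text{where}\quad b_0=\tfrac12,\quad b_k=\tfrac12+192\,k\,\theta^{-4}b_{k-1}.
\end{equation}
This proves the theorem, since $I_0$ is $\emptyset$-small, $k\le9^n$, and $\theta^{-1}=64\gamma Z^2$.

Let $I$ be $V$-small. One can assume that $D:=\diam\phi(I)>0$. For each integer $j$, divide $I$ into finitely many \emph{$j$-intervals} as follows. The first cut is at $\min I$, and a new cut is made as soon as $\phi$ is at distance $\theta2^j/8$ from its position at the previous cut. The image of a $j$-interval has diameter at most $\theta2^{j-2}$.

For $u\notin V$, let $\mathcal W_u$ be the family of all $j$-intervals, $j\in\mathbb Z$, on which $r_u$ takes a value in $[2^{j-1},2^{j+2}]$. On such a $j$-interval, $2^{j-2}\le r_u\le2^{j+3}$. Consequently, the members of $\mathcal W_u$ are $(V\cup\{u\})$-small, and almost every time lies in at most six of them. By the induction hypothesis,
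\begin{equation}\label{whitney}
\sum_{I'\in\mathcal W_u}E(I')\le6b_{k-1}\ell(I).
\end{equation}
When $k=0$ there is no such $u$, and the corresponding terms below are absent.

Fix $\eps\in(0,D]$, and take $\nu(I,\eps)$ nonoverlapping intervals $J\subset I$ with increments at least $\eps$. To each of them attach $s,t,u$ as in \eqref{chord}.

Suppose first that $u\in V$. Then $r_u(t)\ge D/\theta$. Every vector in $\mathcal C_u$ forms an angle of at most $\pi/3$ with $\phi(t)-\phi(s)$. Taking the supremum over test fields in \eqref{young} therefore gives
$$
8D\eps=\frac12\cdot\frac D\theta\cdot\frac\eps\Lambda\le\ell(J)+2E(J).
$$
So there are at most $(\ell(I)+2E(I))/(8D\eps)$ intervals $J$ of this kind.

Suppose next that $u\notin V$. Choose $j$ with $2^j\le r_u(t)<2^{j+1}$. Then $2^j>\eps/(2\Lambda)=8\theta\eps$. Let $s'$ be the last time in $[s,t]$ with $\|\phi(s')-\phi(t)\|=\theta^2\eps/2$; it exists by \eqref{chord}. The image of $[s',t]$ has diameter at most $\theta^2\eps<\theta2^j/8$. Hence $[s',t]$ contains at most one cut of level $j$, and $r_u$ stays in $[2^{j-1},2^{j+2}]$ on $[s',t]$. It follows that $[s',t]$ is covered by at most two members of $\mathcal W_u$. One of them contains a subinterval of $J$ with increment at least $\theta^2\eps/4$.

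The two cases together give
$$
\nu(I,\eps)\le\frac{\ell(I)+2E(I)}{8D\eps}+\sum_{u\notin V}\ \sum_{I'\in\mathcal W_u}\nu\big(I',\theta^2\eps/4\big).
$$
Multiply by $2\eps$, integrate over $(0,D]$, and use \eqref{whitney} to obtain
$$
E(I)\le\tfrac14\ell(I)+\tfrac12E(I)+96\,k\,\theta^{-4}b_{k-1}\ell(I).
$$
Since $E(I)<\infty$, this is \eqref{claim}.
\end{proof}

Two ways of verifying (ii) follow. In both, a \emph{coloring} is an arbitrary map from $I_0$ to a finite set, and $K_1,c_1$ are constants that depend only on $n$.

For $\eta>0$, the \emph{$\eta$-classes} are the intervals $[0,\eta]$ and $(2^{k-1}\eta,2^k\eta]$, $k\ge1$. At most $3\log(2+D/\eta)$ of them meet $[0,D]$. If $d$ and $d'$ lie in the same class, then $d'\le2d+\eta$.

\begin{corollary}\label{colored}
Let $I_0$ be colored with $P$ colors, let $\diam\phi(I_0)\le D$, and let $w$ be integrable. Suppose that, for almost all $t$,
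$$
\dot\phi(t)\cdot(\phi(t)-\phi(s))\le w(t)\quad\text{for all $s$ of the same color as $t$.}
$$
Then, for every $\eta>0$,
$$
E(I_0)\le K_1\big(P\log(2+D/\eta)\big)^{c_1}\int_{I_0}\big(w+\eta\|\dot\phi\|\big).
$$
\end{corollary}

\begin{proof}
Let $F_0(t)$ be the closed convex hull of the vectors $\phi(t)-\phi(s)$, over all $s$ of the same color as $t$. It contains $0$. Let $F(t)$ be the closed $\eta$-neighborhood of $F_0(t)$. Then (i) holds with $w+\eta\|\dot\phi\|$ in place of $w$.

Let the \emph{type} of a list $\bt$ consist of the colors of the $t_k$ and the $\eta$-classes of the distances $\|\phi(t_k)-\phi(t_l)\|$. Let $Z$ be the least integer that exceeds $3\sqrt n\,\big(3P\log(2+D/\eta)\big)^{(h+1)^2}$. This is more than the number of types. Hence, among $Z$ lists as in (ii), two have the same type, say $\bs=\bt^i$ and $\bt=\bt^j$ with $i<j$. Put
$$
y_k:=\tfrac13\big(\phi(t_k)-\phi(s_k)\big),\qquad d_{kl}:=\|\phi(t_k)-\phi(t_l)\|.
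$$
Then $y_k\in F_0(t_k)$ and $\|y_k-y_l\|\le d_{kl}+\eta/3$.

The term $\eta/3$ is removed by McShane's formula. Define $\tilde y_k$ by taking, in each coordinate, the minimum over $l$ of that coordinate of $y_l$ plus $d_{kl}$. Each coordinate of $\tilde y_k-\tilde y_l$ is at most $d_{kl}$ in absolute value, and each coordinate of $y_k-\tilde y_k$ lies in $[0,\eta/3]$. Let $v_k:=(\tilde y_k-\tilde y_0+y_0)/\sqrt n$. Then $\|v_k-v_l\|\le d_{kl}$ and $\|v_k-y_k/\sqrt n\|\le\eta$, so $\bv\in\Gamma(\bt)$. Finally, $v_0=(\phi(t_0)-\phi(s_0))/(3\sqrt n)$. Thus (ii) holds, and Theorem \ref{aux} applies.
\end{proof}

\begin{corollary}\label{nested}
Let $I_0$ be colored with $P$ colors, and let condition (i) of Theorem \ref{aux} hold. Suppose that $\phi(t)\in F(t)=-F(t)$ for all $t$, and that the sets $F(t)$ belonging to any one color are totally ordered by inclusion. Then $E(I_0)\le K_1P^{c_1}\int_{I_0}w$.
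\end{corollary}

\begin{proof}
The set $\Gamma(\bt)\subset\R^{n(h+1)}$ is the intersection of $m:=h+1+\binom{h+1}2$ symmetric convex sets $\Gamma_\alpha(\bt)$, one for each constraint in its definition. All of them contain $\phi(\bt):=(\phi(t_0),\dots,\phi(t_h))$. For fixed $\alpha$ and fixed colors of $t_0,\dots,t_h$, the sets $\Gamma_\alpha(\bt)$ are totally ordered by inclusion.

Let $b:=n(h+1)+2$. Divide the unit sphere of $\R^n$ into $b'=b'(n)$ cells of diameter at most $1/(8b)$, and let $Z:=P^{h+1}(2bb')^{2^m}$. Take $Z$ lists as in (ii). At least $(2bb')^{2^m}$ of them have the same colors. By the Erd\H os--Szekeres theorem \cite{ES}, a sequence of $l^2$ elements of a totally ordered set has a monotone subsequence of length $l$. Applying this $m$ times leaves a subsequence of $2bb'$ lists along which every $\Gamma_\alpha$ is monotone.

Group these lists into $bb'$ consecutive pairs $(\bs,\bt)$. To each pair attach
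$$
\bd:=\frac{\phi(\bt)-\phi(\bs)}{\|\phi(t_0)-\phi(s_0)\|}\in\R^{n(h+1)},
$$
whose component $d_0$ is a unit vector. There are $b$ pairs for which $d_0$ lies in the same cell. Rename them $(\bs^i,\bt^i)$, $i=1,\dots,b$, keeping their order, and let $\bd^i$ be the attached vectors.

The $\bd^i$ are affinely dependent, so $\sum_i\lambda_i\bd^i=0$ and $\sum_i\lambda_i=0$ for some $\lambda\ne0$. Scale $\lambda$ so that the partial sum of largest absolute value is $\lambda_1+\dots+\lambda_j=1$. Then $|\lambda_i|\le2$ for all $i$. Put
$$
\bz:=\sum_{i\le j}\lambda_i\bd^i=-\sum_{i>j}\lambda_i\bd^i .
$$
If $\Gamma_\alpha$ is nondecreasing along the subsequence, then $\bd^i\in\frac2\delta\Gamma_\alpha(\bt^j)$ for all $i\le j$. If it is nonincreasing, the same holds for all $i>j$. In either case, one of the two formulas for $\bz$ shows that $\bz\in\frac{4b}\delta\Gamma_\alpha(\bt^j)$. Hence $\bv:=\frac\delta{4b}\bz\in\Gamma(\bt^j)$. Moreover,
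$$
\|z_0-d_0^j\|\le\sum_{i\le j}|\lambda_i|\,\|d_0^i-d_0^j\|\le\tfrac14 .
$$
So $\|v_0\|\ge3\delta/(16b)\ge\delta/Z$, and the angle between $v_0$ and $\phi(t_0^j)-\phi(s_0^j)$ is at most $\arcsin\frac14<\pi/12$. Thus (ii) holds, and Theorem \ref{aux} applies.
\end{proof}

\subsection{Facts from convex analysis}\label{background}

The standard properties of subgradients and Moreau envelopes used in this note can be found in \cite{RW}. Let $\phi$ be a solution to \eqref{ss} on $[0,T]$ with $\phi(0)\in B$, and write
$$
g(t):=W_{\sigma(t)}(\phi(t))\ge0.
$$
Every element of $\partial f_q(x)+N_{C_q}(x)$ is a subgradient of $W_q$ at $x$. Hence, for almost all $t$,
\begin{equation}\label{subgradient}
\dot\phi(t)\cdot(\phi(t)-y)\le W_{\sigma(t)}(y)-g(t)\qquad\forall y\in\R^n.
\end{equation}
In mode $q$, the distance to each point of $A_q$ is therefore nonincreasing. Taking $y=a$ shows that $\phi$ stays in $B$ and that
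\begin{equation}\label{budget}
\int_0^Tg\le R^2/2.
\end{equation}

Whenever $\phi(t)\in C_{\sigma(t)}$, and so for almost all $t$, one has $g(t)\le LR$. Also, $\|\dot\phi\|\le L$ almost everywhere. Indeed, in the interior of an interval where $\sigma=q$, write $\dot\phi(t)=-v-v'$ with $v\in\partial f_q(\phi(t))$ and $v'\in N_{C_q}(\phi(t))$. The function $s\mapsto v'\cdot\phi(s)$ has a local maximum at $t$, so $v'\cdot\dot\phi(t)=0$ and $\|\dot\phi(t)\|^2=-v\cdot\dot\phi(t)\le L\|\dot\phi(t)\|$.

If $J$ is a sweep and $q\in Q$, there is $s\in J$ with $\sigma(s)=q$ and $g(s)\le\frac1\tau\int_Jg$. Using $y=\phi(s)$ in the definition of $G$ gives
\begin{equation}\label{sweep}
\max_{t\in J}G(\phi(t))\le\frac1\tau\int_Jg+\frac1{2\tau}\big(\diam\phi(J)\big)^2.
\end{equation}

The next fact is needed only for part (c). Its proof is a uniform version of the argument for \cite[Theorem 3.1]{GS}.

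\begin{proposition}\label{uniform}
For every $\eps>0$ there is $\delta>0$ such that, for every switching signal, every solution $\phi$ in $B$, and every compact interval $J$ in its domain, $\int_Jg\le\delta$ implies $\diam\phi(J)\le\eps$.
\end{proposition}

\begin{proof}
Otherwise there are solutions $\phi_j$ and intervals $J_j$ with $\diam\phi_j(J_j)>\eps$ and $\int_{J_j}g_j\to0$. Along a subsequence, the sets $\phi_j(J_j)$ converge in the Hausdorff metric to a compact set $\Omega$. Let $Q(x):=\{q\,|\,x\in A_q\}$, and choose $z\in\Omega$ for which $Q(z)$ has the fewest elements. By lower semicontinuity, there are $\rho\in(0,\eps/2)$ and $\mu>0$ such that $W_q\ge\mu$ on the closed ball $B'$ with center $z$ and radius $\rho$, for all $q\notin Q(z)$.

For large $j$, the curve $\phi_j|_{J_j}$ comes close to $z$ and is not contained in $B'$. So it has a subarc in $B'$ with one end on the boundary of $B'$ and the other end tending to $z$. Along a subsequence, the initial and final points of these subarcs converge to points $y,y'\in\Omega\cap B'$ with $\|y-y'\|=\rho$. Since $y\in B'$, one has $Q(y)\subset Q(z)$, and minimality gives $Q(y)=Q(z)$.

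On the subarc, the derivative of $\frac12\|\phi_j-y\|^2$ is nonpositive in the modes of $Q(z)$. In the other modes it is at most $2\rho L\le2\rho Lg_j/\mu$. Integrating and letting $j\to\infty$ gives $\rho^2/2\le0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

(a) Let $\eta:=R^2/(LT)$, so that $R/\eta=LT/R$. Color $t\in[0,T]$ by the mode $\sigma(t)$ together with the $\eta$-class of $g(t)/L\in[0,R]$. Give one further color to the null set where $g=\infty$. This uses $P\le4p\log(2+LT/R)$ colors. If $s$ and $t$ have the same color and $g(t)<\infty$, then $W_{\sigma(t)}(\phi(s))=g(s)\le2g(t)+L\eta$. By \eqref{subgradient}, Corollary \ref{colored} applies with $w=g+L\eta$ and $D=2R$. By \eqref{budget},
$$
\int_0^T\big(w+\eta\|\dot\phi\|\big)\le\tfrac12R^2+2L\eta T=\tfrac52R^2 .
$$
This gives \eqref{variation}, with $c=2c_1$ and a suitable $K$. Summing \eqref{sweep} over the sweeps gives
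$$
\sum_{j=1}^N\max_{t\in J_j}G(\phi(t))\le\frac{R^2+E([0,T])}{2\tau},
$$
and \eqref{rate} follows because $\Theta\ge1$.

(b) Translate so that $a=0$. Color $t$ by $\sigma(t)$, and let
$$
S(t):=\{y\in B\,|\,W_{\sigma(t)}(y)\le g(t)\},\qquad F(t):=\con\big(S(t)\cup-S(t)\big),
$$
where $\con$ denotes the convex hull. The sets $F(t)$ are compact, convex, and symmetric. They contain $\phi(t)$, and those of one color are totally ordered by inclusion. For almost all $t$ and all $y\in S(t)$, apply \eqref{subgradient} to $y$ and, using Assumption \ref{symmetry}, to $-y/\kappa$. This gives
$$
-y\cdot\dot\phi(t)\le-\phi(t)\cdot\dot\phi(t),\qquad y\cdot\dot\phi(t)\le-\kappa\,\phi(t)\cdot\dot\phi(t).
$$
Since $-\phi\cdot\dot\phi\ge0$ and $\kappa\ge1$, condition (i) holds with $w=-\kappa\,\phi\cdot\dot\phi$. Corollary \ref{nested}, applied on $[s,t]$, gives \eqref{bruck}. This implies \eqref{variation}, and \eqref{rate} follows as in (a).

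(c) By \eqref{budget}, one of the $N$ sweeps, say $J$, satisfies $\int_Jg\le R^2/(2N)$. By Proposition \ref{uniform} and \eqref{sweep}, $G(\phi(t))\le\eps_N$ on $J$, where $\eps_N\to0$ and $\eps_N$ does not depend on $\sigma$, $\phi$, or $T$. Hence $\dist(\phi(T),A)\le\beta_N:=\omega(\eps_N)$. Since $B$ is compact and $G$ is continuous with zero set $A$, one has $\beta_N\to0$.

Finally, let $\phi$ be complete and let $[0,T]$ contain $N$ nonoverlapping sweeps. For $t\ge T$, the solution stays within $\beta_N$ of the point of $A$ nearest to $\phi(T)$. If $N$ can be taken arbitrarily large, then $\phi(t)$ is Cauchy as $t\to\infty$, its limit lies in the closed set $A$, and the stated bound holds. \qed

\section{Extensions}

The first extension uses the polynomial dependence on $p$ in Theorem \ref{main}. The second uses the fact that Corollary \ref{colored} does not involve a common minimizer.

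\subsection{Countably many modes}

The convergence theorem of \cite{GS} fails for $Q=\{1,2,\dots\}$. To see this, let the $f_q$ be the distances to a countable dense family of lines through the origin in the plane. By passing through many intermediate lines, a solution can move from any line to any other while losing an arbitrarily small fraction of its norm. It can therefore rest on each line for a unit of time, infinitely often, with its norm bounded away from $0$.

Convergence is restored if new modes are introduced slowly enough. Let $p(T)$ be the number of modes used on $[0,T]$. Let $N_k(T)$ be the largest number of nonoverlapping subintervals of $[0,T]$ in each of which every one of the modes $1,\dots,k$ is active for a time of at least $\tau$.

\begin{theorem}
Let Assumptions \ref{data} and \ref{common} hold with $Q=\{1,2,\dots\}$, and let the $\partial f_q$ be bounded on bounded sets, uniformly in $q$. Suppose that, with $c$ from Theorem \ref{main},
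$$
\limsup_{T\to\infty}\frac{N_k(T)}{(p(T)\log T)^c}=\infty\qquad\text{for every }k.
$$
Then every complete solution to \eqref{ss} converges to a point of $A$.
\end{theorem}

The condition holds in every dimension if, for example, $p(T)=T^{o(1)}$ and each $N_k(T)$ grows at least like some positive power of $T$.

\begin{proof}
Choose $B$ to contain $\phi(0)$. Let $G_k$ be the residual formed from the modes $1,\dots,k$. Apply \eqref{variation} to the $p(T)$ modes used on $[0,T]$, and sum the version of \eqref{sweep} for $G_k$ over the $N_k(T)$ intervals. By the hypothesis, $\inf_tG_k(\phi(t))=0$. So the compact closure of the range of $\phi$ meets $A_1\cap\dots\cap A_k$ for every $k$, and hence contains some $a'\in A$. The function $\|\phi(t)-a'\|$ is nonincreasing, and its infimum is $0$.
\end{proof}

\subsection{Products of projections}

For any points $x_0,\dots,x_M$, the Cauchy--Schwarz inequality gives $\|x_M-x_0\|^2\le M\sum_k\|x_k-x_{k-1}\|^2$. For projections onto $p$ subspaces of $\R^n$, the factor $M$ can be replaced by a constant \cite{KKM2}. For arbitrary convex sets, a power of $\log M$ suffices.

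\begin{theorem}
Let $D_1,\dots,D_p\subset\R^n$ be nonempty closed convex sets, which need not intersect. For $k=1,\dots,M$, let $x_k$ be the projection of $x_{k-1}$ onto $D_{q_k}$, where the $q_k$ are arbitrary. Then
$$
\|x_M-x_0\|^2\le K'\big(p\log(2+M)\big)^{c'}\sum_{k=1}^M\|x_k-x_{k-1}\|^2,
$$
where $K'$ and $c'$ depend only on $n$.
\end{theorem}

\begin{proof}
Let $d_k:=x_k-x_{k-1}$ and $\ell:=\sum_k\|d_k\|^2$. Assume that $\ell>0$, and put $\eta:=\sqrt{\ell/M}$. Let $\phi:[0,M]\to\R^n$ interpolate the points $x_k$ linearly. Its length is at most $\sqrt{M\ell}=M\eta$. Color the times in $(k-1,k]$ by $q_k$ and the $\eta$-class of $\|d_k\|$, and give the time $0$ the color of $(0,1]$. This uses at most $3p\log(2+M)$ colors.

Let $t\in(k-1,k)$, and let $s$ belong to a step $l$ of the same color. Then $d_k\cdot(\phi(t)-x_k)\le0$. Since $x_l\in D_{q_k}$, also $d_k\cdot(x_k-x_l)\le0$. Therefore
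$$
\dot\phi(t)\cdot(\phi(t)-\phi(s))\le d_k\cdot(x_l-\phi(s))\le\|d_k\|\big(2\|d_k\|+\eta\big)=:w(t).
$$
One has $\int_0^M(w+\eta\|\dot\phi\|)\le2\ell+2M\eta^2=4\ell$, and Corollary \ref{colored} with $D=M\eta$ completes the proof.
\end{proof}

\end{document}
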